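# Approximate maximum weight bases in matroidal families of graphs and complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let every vertex of a weighted graph select its k heaviest edges. Bagchi, Bhargava and Suel showed that the selected edges contain a forest with at least k/(k+1) of the optimal weight. We ask what happens when forests are replaced by another notion of independence, and find the exact answer for every matroidal family with connected circuits and density c ≥ 1. In dimension d, where every (d−1)-face selects its k heaviest d-faces, the worst-case factor is k/(cd + max{k,c}). It depends on the family only through c. This gives k/(k+m) for rigidity in ℝ^m when k ≥ m, and k/(k+d) for simplicial spanning acycles. For c ≤ k edge-disjoint forests it gives k/(k+c), which corrects a published bound. We also show that the directed problem behaves differently: for branchings in any fixed dimension d ≥ 2, the worst-case loss is Θ((log k)/k).

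## 1. Introduction

A *matroidal family* is a class of graphs, called independent, that is closed under isomorphism and forms a matroid on the edges of every graph. Examples are forests, unions of c forests, and the independent graphs of rigidity theory. The *density* of a family is the largest c such that adding a new vertex of degree at most c always preserves independence. These notions extend to d-dimensional complexes, with d-faces in place of edges and (d−1)-faces in place of vertices.

Given a complex G with nonnegative weights on its d-faces, let G_k consist of the k heaviest d-faces at each (d−1)-face. Write opt for the maximum weight of an independent subset. For every family with connected circuits and density c ≥ 1, we prove that

$$\frac{\mathrm{opt}(G_k)}{\mathrm{opt}(G)}\ \ge\ \frac{k}{cd+\max\{k,c\}},$$

and that this constant is best possible for each such family separately.

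Hence ⌈cd/ε⌉ choices at each (d−1)-face preserve all but an ε fraction of the optimum. The choices need only local rankings and no independence test, and the same G_k serves all these families of density at most c at once.

### 1.1. An application, and earlier work

Suppose that sensors in space can measure distances to one another, and that we want a set of measurements of greatest total quality in which none is redundant. This is a maximum weight independent set in the three-dimensional rigidity matroid. Calibrating a link to learn its quality may be costly, while a sensor can cheaply rank its links. How much is lost if each sensor calibrates only its k best links?

Bagchi, Bhargava and Suel [3] met this kind of question in data compression. They proved the tight factor k/(k+1) for branchings, deduced it for forests, and stated a bound for c edge-disjoint forests. Their proof exchanges edges along directed trees. No such structure is available for rigidity, nor for the acycles of Kalai [6], the homological analogue of forests. Our theorem shows that the sensors lose at most a fraction 3/(k+3) when k ≥ 3. It also shows that the bound for edge-disjoint forests [3, Corollary 3.2] fails whenever 1 < c < k.

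Matroidal families were introduced by Simões-Pereira (see [10]) and studied by Kalai [7] as symmetric matroids. There are uncountably many, even with connected circuits [9]. For graphs, our density is the *dimensionality* of Garamvölgyi [5].

Unweighted rank bounds are known when a local condition holds everywhere. Examples are Villányi's random ordering argument for highly connected graphs [13], and the Betti number bounds of Abu-Fraiha and Meshulam [1], which cover complexes in which every possible (d−1)-face lies in a d-face. Our problem requires a comparison of two ranks when only some degrees are large, and for k > c the worst cases have many degrees equal to one. For random weights, Skraba, Thoppe and Yogeshwaran [11] relate optimal acycles to nearest faces, which is the selection with k = 1. We know of no earlier worst-case guarantee for G_k in rigidity or simplicial matroids.

## 2. Maximum weight independent sets

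Fix d ≥ 1. A *face* is a set of d+1 vertices, a *ridge* is a set of d vertices, and a *complex* is a finite set of faces. For d = 1 these are edges, vertices and simple graphs. We write σ+x for σ ∪ {x}. The *degree* of a ridge in a complex is the number of faces containing it. We use standard facts about matroids [8].

A *matroidal family* M is a class of complexes, called independent, that is closed under renaming vertices and such that the independent subsets of any complex form a matroid. Its *circuits* are the minimal dependent complexes. We call M *connected* if no circuit can be split into two nonempty parts that have no ridge in common.

The family has *density* c if the smallest positive degree of a ridge in a circuit is c+1. Thus, if a ridge has degree at most c in a complex, the faces containing it lie in no circuit of that complex.

Let G be a complex with weights w: G → ℝ≥0. Each ridge selects the k heaviest faces of G that contain it, or all of them if there are fewer than k. Ties may be resolved in any way. The *k-heavy subcomplex* G_k consists of the faces selected at least once. For k ≥ 1 put

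$$\alpha=\frac{k}{cd+\max\{k,c\}}.$$

**Theorem 2.1.** *Let M be a connected matroidal family of d-dimensional complexes with density c ≥ 1. Then opt(G_k) ≥ α·opt(G) for every weighted complex G. For no such M can α be replaced by a larger constant.*

We begin with the second assertion. The first will follow from Theorem 2.2, which assumes no symmetry.

### 2.1. Tightness of the factor

Let q > k+d be a prime and let V = {1,…,k+d} × 𝔽_q. A *block* is a set {(i, g(i)) : 1 ≤ i ≤ k+d}, where g is a polynomial over 𝔽_q of degree less than d. Call a ridge *transversal* if its vertices have distinct first coordinates. By interpolation, every transversal ridge lies in exactly one block. Define a set S of ridges and a complex H as follows.

- If k ≤ c, then S consists of all transversal ridges, and H of all faces contained in a block.
- If k > c, then S and H consist only of those among these ridges and faces that have a vertex with first coordinate 1.

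In both cases |S| ≥ q^d, and every ridge of S has degree k in H. A face of H has d+1 ridges in S in the first case and d in the second. So |H| equals k|S|/(d+1) or k|S|/d, respectively.

Take a set Z of c new vertices and put L = {σ+z : σ ∈ S, z ∈ Z}. Let G = H ∪ L, with weight 1 on H and weight 1−1/q on L. The ridges of S select only faces of H. A face of L can therefore be selected only by a ridge meeting Z, and there are O(q^{d−1}) such ridges. Hence, as q → ∞,

$$\mathrm{opt}(G_k)\le |H|+o(|S|).$$

Every ridge of S has degree c in L, so L is independent. Since |L| = c|S|, the ratio opt(G_k)/opt(G) in the first case is at most k/(c(d+1)) + o(1).

In the second case, deleting the vertex with first coordinate 1 from a face of H leaves a ridge of degree one in G. No circuit of G can then meet H, so all of G is independent. The ratio is at most (k/d)/(k/d+c) + o(1) = k/(k+cd) + o(1). In both cases the bound tends to α, as required.

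For graphs, H consists of q disjoint cliques in the first case and q disjoint stars in the second.

### 2.2. Framed matroids

Let K be a complex. For each ridge ρ of K take a set F_ρ of c new elements, and let F be the disjoint union of these sets. An element *lies on* ρ if it belongs to F_ρ or is a face of K containing ρ. A matroid on K ∪ F is *c-framed* if:

- **(F1)** every face τ is spanned by the union of the sets F_ρ with ρ ⊂ τ;
- **(F2)** for every circuit and every ridge ρ, the number of elements of the circuit lying on ρ is zero or greater than c.

The name is borrowed from Zaslavsky's frame matroids [14]. One may picture a matrix with a block of c rows for each ridge, where F_ρ is a basis of that block. We use (F2) in the following form: if at most c elements of a set lie on ρ, then deleting them lowers the rank by their number.

**Theorem 2.2.** *In a c-framed matroid with c ≥ 1, every weighted complex G ⊆ K satisfies opt(G_k) ≥ α·opt(G).*

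**Proof.** Let r be the rank function. We first prove an unweighted statement.

(∗) *Let H ⊆ J ⊆ K, and suppose that every ridge of every face of J∖H has degree at least k in H. Then r(H) ≥ α·r(J).*

The plan is to distribute the rank of H among the ridges, as Gaussian elimination distributes pivots among rows. We then compare this distribution with those of certain cones in H.

Let S be the set of ridges of degree at least k in H. Order the ridges of K with S first, and let F_{<ρ} be the union of the sets F_σ with σ before ρ. Write r(X | Y) = r(X ∪ Y) − r(Y). By submodularity this is nonincreasing in Y. For A ⊆ K define

$$p_\rho(A)=c-r(F_\rho\mid A\cup F_{<\rho}).$$

This integer lies between 0 and c and is nondecreasing in A. The set F is independent by (F2) and spanning by (F1). The conditional ranks therefore telescope to |F| − r(A), and

$$\sum_\rho p_\rho(A)=r(A). \tag{1}$$

Put p_ρ = p_ρ(H), T = {σ ∈ S : p_σ < c} and p = Σ_{σ∈T} p_σ. By (1), 0 ≤ p ≤ r(H). By (F1), H and the sets F_σ with σ ∈ S together span J. Since S comes first in the order,

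$$r(J)\le r(H)+\sum_{\sigma\in S}(c-p_\sigma)=r(H)+c|T|-p. \tag{2}$$

It remains to bound |T|. For each vertex x consider the cone

$$H_x=\{\sigma+x\in H:\ \sigma\in T,\ x\notin\sigma\}.$$

If x ∉ ρ, the only face of H_x that can contain ρ is ρ+x. So every face of H_x has a ridge of degree one in H_x, and H_x is independent by (F2). Using (1),

$$k|T|\le\sum_x|H_x|=\sum_\rho\sum_x p_\rho(H_x). \tag{3}$$

Fix a ridge ρ. There are three kinds of vertex x.

*Case 1: x ∈ ρ.* There are d such vertices, and each has p_ρ(H_x) ≤ p_ρ by monotonicity.

*Case 2: x ∉ ρ and ρ+x ∉ H_x.* No element of H_x ∪ F_{<ρ} lies on ρ. By (F2), adding F_ρ raises the rank by c, so p_ρ(H_x) = 0.

*Case 3: x ∉ ρ and ρ+x ∈ H_x.* This requires ρ ∈ T. Let Y_x = (H_x∖{ρ+x}) ∪ F_{<ρ}, which has no element on ρ. By (F2), adding ρ+x to Y_x raises its rank by 1, and adding F_ρ to Y_x raises its rank by c. It follows that p_ρ(H_x) = 1 if Y_x ∪ F_ρ spans ρ+x, and p_ρ(H_x) = 0 otherwise.

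We claim that at most p_ρ vertices in Case 3 have p_ρ(H_x) = 1. Suppose instead that X is a set of j = p_ρ+1 such vertices. Since ρ ∈ T, we have j ≤ c. Let Y = ⋃_{x∈X} Y_x and Q = {ρ+x : x ∈ X}. No element of Y lies on ρ, and Y ∪ F_ρ spans Q. Hence

$$r(Y\cup Q)=r(Y)+j,\qquad r(Y\cup Q\cup F_\rho)=r(Y\cup F_\rho)=r(Y)+c.$$

Thus r(F_ρ | Y ∪ Q) = c − j. As Y ∪ Q ⊆ H ∪ F_{<ρ}, submodularity gives c − p_ρ ≤ c − j, a contradiction.

Summing the three cases over ρ in (3), and applying (1), we obtain

$$k|T|\le d\,r(H)+p.$$

Substitution in (2) yields

$$r(J)\le\Bigl(1+\frac{cd}{k}\Bigr)r(H)+\Bigl(\frac ck-1\Bigr)p.$$

If k ≥ c we drop the last term, and if k < c we use p ≤ r(H). Either way r(J) ≤ r(H)/α, which proves (∗).

Now we restore the weights. For A ⊆ G let A^λ be the set of faces of A heavier than λ. The greedy algorithm gives

$$\mathrm{opt}(A)=\int_0^\infty r(A^\lambda)\,d\lambda. \tag{4}$$

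If τ ∈ G^λ∖G_k, then each ridge of τ selected k faces at least as heavy as τ, and these belong to (G_k)^λ. So (∗) gives

$$r((G_k)^\lambda)\ge\alpha\, r(G^\lambda)\qquad\text{for every }\lambda. \tag{5}$$

Integrating completes the proof. □

### 2.3. Frames for matroidal families

A matroidal family need not be given by matrices, so its frame has to be built from its own faces. We do this by repeatedly embedding one circuit with a ridge of minimum degree. For graphs, the same device is used to prove that rank grows linearly [5, Lemma 2.1].

**Lemma 2.3.** *Let M be a matroidal family with density c ≥ 1 and rank function r, and let K be the complex of all faces on a set V of n > d vertices. There is a c-framed matroid on K ∪ F whose rank function r′ satisfies*

$$r(A)-\gamma n^{d-1}\le r'(A)\le r(A)\qquad\text{for all }A\subseteq K,$$

*where γ depends only on M. If M is connected, then r′(A) = r(A) for all A ⊆ K.*

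**Proof.** Fix a circuit C₀ in which some ridge ρ₀ lies in exactly c+1 faces ρ₀+y₀, …, ρ₀+y_c. Let Z be a set of new vertices, as many as C₀ has, and fix distinct z₁,…,z_c ∈ Z. For each ridge ρ ⊂ V put F_ρ = {ρ+z₁,…,ρ+z_c}. Let W be the set of faces on V ∪ Z with at least two vertices in Z. Our matroid is obtained from the matroid of M on K ∪ F ∪ W by contracting W.

Contraction does not raise ranks, and it lowers them by at most |W| = O(n^{d−1}). Every ridge of a face of W meets Z, so K and W have no common ridge. If M is connected, every circuit in K ∪ W therefore lies in K or in W, and contraction changes no rank in K.

For (F2), every circuit of the contraction has the form C∖W for a circuit C ⊆ K ∪ F ∪ W of M. A ridge ρ ⊂ V is contained in no face of W, and in no face of F_σ with σ ≠ ρ. So the number of elements of C∖W lying on ρ equals the degree of ρ in C. This is zero or at least c+1.

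For (F1), take a ridge ρ ⊂ V and a vertex x ∈ V ∪ Z outside ρ ∪ {z₁,…,z_c}. Embed C₀ by sending ρ₀ to ρ, y₀ to x, y_i to z_i for i ≥ 1, and all other vertices to distinct unused vertices of Z. The image is a circuit containing ρ+x.

If x ∈ Z, all other faces of this circuit lie in F_ρ ∪ W. Consequently F_ρ ∪ W spans ρ+z for every ridge ρ ⊂ V and every z ∈ Z.

If x ∈ V, put τ = ρ+x. Every other face of the circuit either lies in W or has the form σ+z with σ ⊂ τ and z ∈ Z. By the previous paragraph, τ is spanned by W and the sets F_σ with σ ⊂ τ. This is (F1). □

Lemma 2.3 and Theorem 2.2 together prove the first assertion of Theorem 2.1.

## 3. Maximum weight forests, acycles and frameworks

Fix a field. A complex is an *acycle* if the simplicial boundaries of its faces are linearly independent. For d = 1 an acycle is a forest.

By the matroid union theorem, the unions of c acycles form a matroidal family. It is connected, since two acycles with no common ridge have an acyclic union. Its density is at least c, since at most c faces on a new ridge can be placed in different acycles.

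To see that the density is exactly c, take disjoint sets V and Z of sizes n and c+1. The complex {σ+z : σ a ridge in V, z ∈ Z} has $(c+1)\binom nd$ faces and rank at most $c\binom{n+c+1}{d}$. For large n it contains a circuit, and that circuit has a ridge of positive degree at most c+1. Theorem 2.1 now gives the following.

**Corollary 3.1.** *For the maximum weight of c disjoint d-dimensional acycles over any field, the worst-case ratio between G_k and G is exactly k/(cd + max{k,c}). In particular, it is k/(k+d) for one acycle, and k/(k+c) for c ≤ k edge-disjoint forests.*

Corollary 3.2 of [3] asserts the factor 1 − 1/(k−c+2) for c ≤ k forests. This exceeds k/(k+c) exactly when (c−1)(k−c) > 0. For a concrete counterexample take c = 2 and k = 3. Start with q disjoint stars, each with three edges of weight 1, and join every centre to two further vertices by slightly lighter edges. The 5q edges split into two forests, while G₃ has at most 3q+6 edges. The ratio approaches 3/5, below the asserted 2/3.

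This example does not contradict the directed theorems of [3]. Replacing an edge by two opposite arcs allows two branchings to use the same edge, so those theorems do not transfer to several forests.

Since (5) holds at every threshold, it also controls homology. Give G^λ and (G_k)^λ the full (d−1)-skeleton of G. The difference of their Betti numbers β_{d−1} is then the difference of their boundary ranks, and neither rank exceeds the number of ridges.

**Corollary 3.2.** *If G has f ridges, then G_k has at most kf faces, and for every λ,*

$$0\le\beta_{d-1}((G_k)^\lambda)-\beta_{d-1}(G^\lambda)\le\frac{d}{k+d}\,f.$$

The generic rigidity matroids in ℝ^m form a family of density m. For 0 ≤ ℓ < 2m, so do the (m,ℓ)-sparse graphs, in which any s ≥ 2 vertices span at most ms − ℓ edges [5, Section 2.3]. Both families are closed under disjoint union and hence connected.

**Corollary 3.3.** *For generic rigidity in ℝ^m, and for (m,ℓ)-sparse graphs with 0 ≤ ℓ < 2m, the worst-case ratio is exactly k/(k+m) if k ≥ m, and k/(2m) if k ≤ m.*

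The guarantee also holds for the rigidity matrix of any given point set in which every m+1 or fewer points are affinely independent. Let F_v consist of m generic vectors supported on the coordinates of v. Any m or fewer among these vectors and the edge directions at v are independent, so (F1) and (F2) hold and Theorem 2.2 applies.

Finally, Lemma 2.3, Theorem 2.2 and (4) cover families with disconnected circuits, at the price of an additive term.

**Corollary 3.4.** *For every matroidal family of density c ≥ 1 there is a constant γ such that every weighted complex G on n vertices satisfies*

$$\mathrm{opt}(G_k)\ge\alpha\cdot\mathrm{opt}(G)-\gamma\,n^{d-1}\max_\tau w(\tau).$$

For graphs, the additive term is a constant multiple of the heaviest weight. It cannot be omitted. The graphs whose subgraphs have at most N more edges than vertices form a family of density 1. If N ≥ n², the complete graph on n vertices is independent, yet its k-heavy subgraph has at most kn edges.

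## 4. Maximum weight branchings in higher dimensions

In graphs, forests and branchings both lose a fraction 1/(k+1) in the worst case. We now show that in higher dimensions the two losses have different orders of magnitude.

An *arc* (σ; x) consists of a ridge σ and a vertex x ∉ σ. It *enters* σ, and its *tails* are the other d ridges of σ+x. A set of arcs is a *branching* if at most one enters each ridge, and the ridges can be ordered so that the tails of each arc precede the ridge it enters. For d = 1 this is the usual notion. In general, branchings are the acyclic matchings between ridges and faces of discrete Morse theory [4].

For a finite set D of arcs with nonnegative weights, let b(D) be the maximum weight of a branching. Let D_k consist of the k heaviest arcs entering each ridge, and let δ_d(k) be the supremum of 1 − b(D_k)/b(D) over all D with b(D) > 0. By [3], δ₁(k) = 1/(k+1).

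**Theorem 4.1.** *For every fixed d ≥ 2, as k → ∞,*

$$(1-o(1))\,\frac{\log_2k}{2k}\ \le\ \delta_d(k)\ \le\ \frac{d\ln k+1}{k}.$$

**Proof.** For the upper bound we adapt the standard random construction of a dominating set [2]. Take an optimal branching with a valid order, and mark each vertex independently with probability θ = (ln k)/k. Move all ridges containing a marked vertex to the front, and delete the arcs entering them. Every remaining arc still respects the order.

Suppose that a remaining arc enters σ and is not in D_k. Then D_k has k arcs (σ; x), with distinct vertices x, that are at least as heavy. If one of these vertices is marked, substitute its arc. All tails of that arc contain the marked vertex and so precede σ. If none is marked, delete the arc entering σ.

The result is a branching in D_k. Each original arc is deleted without replacement with probability at most dθ + (1−θ)^k ≤ (d ln k + 1)/k. Taking expectations proves the upper bound.

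For the lower bound, first let d = 2. We encode a standard set cover example [12]. Put

$$m=\lfloor\log_2k-2\log_2\log_2k\rfloor,\qquad n=2^m-1,\qquad X=\mathbb F_2^m\times\{1,\dots,\lceil k/2^{m-1}\rceil\}.$$

Let ℓ₁,…,ℓ_n be the nonzero linear forms on 𝔽₂^m, and let X_i = {(u,j) ∈ X : ℓ_i(u) = 1}. Then |X_i| ≥ k. A set meeting every X_i has at least m elements, because some nonzero form vanishes on any m−1 given vectors.

The vertices are those of X together with o, y, z, a₀, …, a_n. For a small ε > 0, let D consist of:

- the arcs (oa_i; x), for 1 ≤ i ≤ n and x ∈ X_i, of weight m;
- the arcs (oa_i; z), for 1 ≤ i ≤ n, of weight m − ε;
- the *connecting arcs* (a_{i−1}a_i; o) and (ya_i; a_{i−1}), for 1 ≤ i ≤ n, and (oy; a_n), all of weight m;
- the arcs (ox; y), for x ∈ X, of weight 1.

The sum over all ridges of the largest entering weight is U = (3n+1)m + |X| = (2+o(1))k.

The arcs of the last three kinds form a branching. To order the ridges, begin with those entered by no arc. Continue with all oa_i, all a_{i−1}a_i, then ya₁,…,ya_n, then oy, and finally all ox. Hence b(D) ≥ U − nε.

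Now take a branching in D_k with a valid order. It has no arc of the second kind. If it omits a connecting arc, or leaves some oa_i with i ≥ 1 unentered, its weight is at most U − m. Otherwise, for each i it contains an arc (oa_i; x) with x ∈ X_i, and the order must satisfy

$$ox<oa_i<a_{i-1}a_i<ya_i\le ya_n<oy.$$

Since oy is a tail of (ox; y), that arc is absent. The vertices x arising in this way meet every X_i, so at least m arcs of weight 1 are absent. Thus b(D_k) ≤ U − m in all cases. Letting ε → 0 gives δ₂(k) ≥ m/U, which is the stated bound.

For d > 2, add the same d−2 new vertices to the ridge entered by each arc. Every arc gains d−2 further tails. Each of these misses a new vertex, so it is entered by no arc and can be placed first. The branchings and their weights are unchanged, and the same bound follows. □
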